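# When Verma Constraints Change the Rate: A Minimax Trichotomy for Causal Effects in Latent-Variable Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Directed acyclic graphs with latent variables restrict the observed law through Verma constraints, which can lower the asymptotic variance of causal estimators. We show that they can also change the rate of convergence, and we determine when this happens in problems with one many-valued variable. Take any acyclic directed mixed graph, any identified interventional probability, and an observed variable $Z$, neither treatment nor outcome, with $K$ levels and an arbitrary marginal law. Under positivity within levels, a polynomial-time graphical criterion sorts all such problems into three types. Uniform root-$n$ estimation is possible for every $K$ in Type I, if and only if $K=O(n)$ in Type II, and if and only if $K=O(\sqrt n\log n)$ in Type III. The minimax rate in Type III is $n^{-1/2}+K/(n\log K)$. Type II requires a Verma constraint, and there $O(K^{1-1/r})$ observations suffice for some integer $r$. Types I and II are exactly the effects with an identification formula indexed by a single level of $Z$. For the Napkin graph and the extended front-door model we find the exact rates, and every exponent $1/2,2/3,3/4,\dots$ occurs.

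## 1 Introduction

The observed margin of a directed acyclic graph with latent variables can satisfy equality constraints that are not conditional independences (Robins, 1986; Verma and Pearl, 1990). These Verma constraints are encoded by the nested Markov model of an acyclic directed mixed graph (ADMG) (Richardson et al., 2023). For discrete variables there are no further equality constraints (Evans, 2018).

Their value for estimation has mainly been measured by asymptotic variance. Bhattacharya et al. (2022) and Phung and Shpitser (2026) describe tangent spaces under ordinary independences. Nabi, Guo and Liu (2026) treat a single Verma constraint, and Wei (2026) treats all nested Markov models on fixed finite state spaces. Nabi et al. also single out *indexed invariance*: a Verma constraint may supply one identification formula for each level of some variable $Z$, all with the same value. The standard example is the Napkin graph (Helske et al., 2021; Guo et al., 2025). Combining the formulas reduces variance.

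When $Z$ has many levels, as with clinics, diagnosis codes or covariate patterns, the variance bound no longer describes what can be achieved (Robins and Ritov, 1997). For back-door adjustment on $K$ levels, Zeng et al. (2024) prove the lower bound $n^{-1/2}+K/(n\log n)$, and Tan and Syrgkanis (2026) attain it. Zeng et al. obtain the faster rate $n^{-1/2}+\sqrt K/n$ by *assuming* that the effect is homogeneous across levels. For general graphs, Bhattacharyya et al. (2021) give upper bounds for learning interventional distributions. To our knowledge, the minimax dependence on $K$ is not known for general graphs.

Indexed invariance is a homogeneity property that the graph provides without any extra assumption. This suggests that Verma constraints can change rates. Two obstacles stand in the way of a general theory. First, one needs to know which effects have an indexed formula, and this means ruling out all conceivable formulas for the others. Second, lower bounds need priors that stay inside the latent-variable model, whose equality and inequality constraints tie the levels of $Z$ together.

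### Contributions and organization

We obtain the following results.

(i) A complete graphical criterion for indexed invariance (Theorem 1).

(ii) A trichotomy of minimax risks for every ADMG and every identified interventional probability, with the sharp threshold for root-$n$ estimation in each case (Theorem 2 and Corollary 1).

(iii) A proof that the intermediate type requires a constraint beyond ordinary conditional independence (Proposition 1).

(iv) Exact rates for the two canonical examples of Nabi et al. (Theorem 3).

Several tools are borrowed. Our perturbations along spanning trees descend from the parity construction of Shpitser and Pearl (2006) and the tangent-cone argument of Evans (2018). Polynomial approximation and moment matching follow Jiao et al. (2015) and Wu and Yang (2016, 2019). Our matched estimator is in the spirit of Mantel and Haenszel (1959). The collision exponent $1-1/r$ also governs the estimation of Rényi entropies of integer order (Acharya et al., 2017).

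Section 2 gives background, Section 3 the general results, Section 4 the examples, and Section 5 the remaining questions. All proofs are in the supplementary materials.

## 2 Review of Background Concepts

### 2.1 Kernels and identification in acyclic directed mixed graphs

Let $\mathcal G$ be an ADMG with vertex set $V$, and let $S\subseteq V$. A *sink* of $S$ is a vertex of $S$ with no child in $S$. The *districts* of $S$ are the components of the bidirected graph induced on $S$, and $S$ is *connected* if it has one district. A set $B\subseteq S$ is *ancestral in $S$* if $\mathrm{pa}(B)\cap S\subseteq B$. Every vertex is its own ancestor.

A *causal model* has independent latent variables, each pointing to vertices that are pairwise joined by bidirected edges. It also has a *mechanism* $p_v(x_v\mid x_{\mathrm{pa}(v)},u_v)$ at each vertex, where $u_v$ lists the latent parents of $v$. Its *kernels* are
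$$q_S(x)=\mathbb E_U\prod_{v\in S}p_v(x_v\mid x_{\mathrm{pa}(v)},U_v).$$
The observed law is $p=q_V$. Each $q_S$ is at least $p$ and depends only on the variables in $S\cup\mathrm{pa}(S)$. For $p>0$ we use three identities of Tian and Pearl (2002).

- **(K1)** $q_S$ is the product of the kernels of the districts of $S$.
- **(K2)** If $B$ is ancestral in $S$, then $q_B=\sum_{x_{S\setminus B}}q_S$.
- **(K3)** Let $v_1,v_2,\dots$ be a topological ordering of $S$ and $S_i=\{v_1,\dots,v_i\}$. If $C$ is a union of districts of $S$, then $q_C=\prod_{v_i\in C}q_{S_i}/q_{S_{i-1}}$.

The *closure* $\langle B\rangle_{\mathcal G}$ is the largest set $S\supseteq B$ whose sinks all lie in $B$ and whose districts all meet $B$. It is computed from $S=V$ by alternating two steps (Evans and Richardson, 2019). The *ancestor step* keeps the ancestors of $B$ within $S$. The *district step* keeps the districts of $S$ that meet $B$. If $\langle B\rangle_{\mathcal G}=B$, the iteration ends at $B$ from any starting set containing $B$.

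Let $A$ and $Y\ne\emptyset$ be disjoint sets of treatments and outcomes, and let $Y^*$ be the ancestors of $Y$ within $V\setminus A$. For fixed $a$ and $y$, the target is
$$\psi=\Pr\{Y(a)=y\}=\sum_{x_{Y^*\setminus Y}}q_{Y^*}\Big|_{x_A=a,\;x_Y=y}.$$
The interventional law is identified if and only if $\langle D\rangle_{\mathcal G}=D$ for every district $D$ of $Y^*$ (Shpitser and Pearl, 2006; Richardson et al., 2023). We assume this throughout.

### 2.2 Minimax risk with a many-valued variable

Fix $Z\notin A\cup Y$ and put $O=V\setminus\{Z\}$. Each variable in $O$ has a fixed finite state space with at least two elements. Write
$$\pi_z(o)=p(o\mid z),\qquad \bar p(o)=\sum_z p(o,z).$$
Let $\mathcal P_K$ be the set of laws of causal models in which $Z$ takes values in a subset of $\{1,\dots,K\}$, each with positive probability, and $\pi_z(o)\ge\delta$ for all $o$ and $z$. The marginal law of $Z$ is otherwise arbitrary. For $n$ i.i.d. observations, the minimax risk is
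$$R_{n,K}=\inf_{\hat\psi}\sup_{p\in\mathcal P_K}\big\{\mathbb E(\hat\psi-\psi)^2\big\}^{1/2}.$$
Constants in $\lesssim$ and $\asymp$ may depend on the graph, the target, the state spaces of $O$ and $\delta$. They never depend on $n$ or $K$.

## 3 Minimax Theory for Identified Causal Effects

### 3.1 A graphical criterion for indexed invariance

Let $\bar{\mathcal G}$ be the latent projection of $\mathcal G$ onto $O$. It keeps the edges within $O$. It adds $v\to c$ when $v\to Z\to c$, and adds $v\leftrightarrow c$ when $v\leftrightarrow Z\to c$ or $v\leftarrow Z\to c$, with $v\ne c$. The districts of $\bar Y=Y^*\setminus\{Z\}$ in $\bar{\mathcal G}$ are called *blocks*.

**Definition 1** (Types). A block $D$ is *resolved* if $\langle D\rangle_{\bar{\mathcal G}}=D$. It is *detached* if it contains no child of $Z$ and $\langle D\cup\{Z\}\rangle_{\mathcal G}$ is not connected. The problem is of

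- *Type I* if every block is resolved;
- *Type II* if some block is unresolved and every unresolved block is detached;
- *Type III* if some block is neither resolved nor detached.

Finding the type takes two closure computations per block. Type I means that the effect remains identified when $Z$ is not recorded.

**Theorem 1** (Complete criterion for indexed invariance). *The following are equivalent.*

*(a) The problem is of Type I or II.*

*(b) There are an integer $r\ge1$ and nonzero polynomials $H_1(\pi,\bar p)$ and $H_0(\pi,\bar p)$, with nonnegative coefficients and homogeneous of degree $r$ in $\pi$, such that for every $K$ and every causal model with $p>0$,*
$$\psi=\frac{H_1(\pi_z,\bar p)}{H_0(\pi_z,\bar p)}\qquad\text{for every level } z. \tag{1}$$

*(c) Some function $\Psi$ satisfies $\psi=\Psi(\pi_z,\bar p)$ for every $K$, every causal model with $p>0$, and every level $z$.*

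The proof is in Appendix S3.1, and it constructs $H_1$ and $H_0$.

**Proposition 1** (Type II requires a Verma constraint). *In Type II, some positive law satisfies every ordinary conditional independence implied by $\mathcal G$ but lies outside the nested Markov model of $\mathcal G$.*

The proof is in Appendix S3.2. In particular, Type II never occurs without latent variables.

### 3.2 The trichotomy

**Theorem 2** (Minimax trichotomy). *There is $\delta_0>0$ such that the following hold for each fixed $\delta\in(0,\delta_0]$, uniformly in $n\ge1$ and $K\ge2$.*

*In Type I,*
$$R_{n,K}\asymp n^{-1/2}.$$

*In Type II, with $r$ as in (1),*
$$\min\Big\{1,\ \frac1{\sqrt n}+\frac{\sqrt K}{n}\Big\}\ \lesssim\ R_{n,K}\ \lesssim\ \frac1{\sqrt n}+\sqrt{\frac{K^{r-1}}{n^r}}.$$

*In Type III,*
$$R_{n,K}\asymp\min\Big\{1,\ \frac1{\sqrt n}+\frac{K}{n\log K}\Big\}.$$

The proof is in Appendix S3.5. Comparing each bound with $n^{-1/2}$ gives sharp thresholds.

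**Corollary 1** (Root-$n$ estimability). *Let $K=K_n$ and $n\to\infty$. In Type I, $R_{n,K}=O(n^{-1/2})$ always. In Type II this holds if and only if $K=O(n)$. In Type III it holds if and only if $K=O(\sqrt n\log n)$.*

A small fixed accuracy requires order $K/\log K$ observations in Type III. In Type II, order $K^{1-1/r}$ suffices, although such a sample misses almost every level.

**Remark 1** (*The variance bound does not detect the type*). By Lemma S2 below, $\psi$ is always a smooth function of finitely many averages $\sum_zp(z)f(\pi_z,\bar p)$ with $f$ smooth. Their derivatives with respect to the cells $p(o,z)$ are bounded uniformly in $K$. The semiparametric variance bound is therefore $O(1)$ in all three types.

**Remark 2** (*Nested Markov models*). Theorem 2 is unchanged if $\mathcal P_K$ is enlarged to all nested Markov laws with the same positivity, with $\psi$ defined by its identification formula. The upper bounds use only rational identities in $p$. These extend to the nested model because it has the same Zariski closure as the latent-variable model (Evans, 2018).

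### 3.3 Estimators attaining the upper bounds

Suppose (1) holds, and write
$$H_j(\pi,\bar p)=\sum_{o_1,\dots,o_r}h_j(o_1,\dots,o_r;\bar p)\,\pi(o_1)\cdots\pi(o_r),\qquad j=0,1.$$
Within each level of $Z$, group the observations in order of appearance into disjoint $r$-tuples. Let $\hat h_j$ be the average of $h_j$ over all tuples, with $\bar p$ replaced by the empirical law of $O$. Let $c_0>0$ be the minimum of $H_0$ over probability vectors with entries at least $\delta$. The *matched estimator* is
$$\hat\psi=\min\big\{1,\ \hat h_1/\max(\hat h_0,c_0)\big\},$$
with $\hat\psi=0$ if there are no tuples. It never estimates an individual $\pi_z$.

**Proposition 2** (Risk of the matched estimator). *Under (1), $\mathbb E(\hat\psi-\psi)^2\lesssim n^{-1}+K^{r-1}n^{-r}$ on $\mathcal P_K$.*

In Type III we estimate the averages of Remark 1 using the next result.

**Proposition 3** (Smooth averages over levels). *Let $f$ have continuous derivatives up to order ten near the probability simplex. Then $\theta=\sum_zp(z)f(\pi_z)$ has an estimator with mean squared error at most $C\{n^{-1}+K^2/(n\log K)^2\}$ for all $p$. The constant $C$ depends only on the dimension and on bounds for $f$ and these derivatives.*

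The proofs are in Appendices S3.3 and S3.4.

## 4 Illustrative Examples

Back-door adjustment for a confounder $Z$ and front-door adjustment through a mediator $Z$ are both of Type III. In each, $\{Y\}$ is an unresolved block containing a child of $Z$. We turn to graphs with Verma constraints.

### 4.1 The extended front-door model

Omitting baseline covariates, the edges are $Z\to A\to M\to Y$, $Z\to M$ and $A\leftrightarrow Y$. Projecting out $Z$ adds $A\leftrightarrow M$.

For the effect of $A$ on $Y$, the block $\{M\}$ has closure $\{A,M\}$ in $\bar{\mathcal G}$ and contains a child of $Z$. This problem is of Type III.

For the effect of $M$ on $Y$, the only block is $\{Y\}$, with closure $\{A,M,Y\}$ in $\bar{\mathcal G}$. Since $\langle\{Y,Z\}\rangle_{\mathcal G}=\{Y,Z\}$ is not connected, this problem is of Type II. The indexed formula is
$$\Pr\{Y(m)=y\}=\sum_a\pi_z(a)\,\frac{\pi_z(a,m,y)}{\pi_z(a,m)}. \tag{2}$$

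### 4.2 The Napkin graph model

The edges are $W\to Z\to A\to Y$, $W\leftrightarrow A$ and $W\leftrightarrow Y$. For the effect of $A$ on $Y$, the only block is $\{Y\}$, with closure $\{W,A,Y\}$ in $\bar{\mathcal G}$. It is detached because $Z$ has no bidirected edges and $Y$ is not its child. The problem is of Type II, with
$$\Pr\{Y(a)=y\}=\frac{\sum_w\bar p(w)\,\pi_z(w,a,y)/\pi_z(w)}{\sum_w\bar p(w)\,\pi_z(w,a)/\pi_z(w)}. \tag{3}$$

If instead $W$ is the many-valued variable, $\{Y\}$ is again unresolved. Now $\langle\{Y,W\}\rangle_{\mathcal G}=\{W,A,Y\}$ is connected, so that problem is of Type III.

**Theorem 3** (Exact rates in the canonical examples). *Let $d\ge2$. For (2), let $A$ have $d$ levels, let $M$ and $Y$ be binary, and put $r=d+1$. For (3), let $W$ have $d$ levels, let $A$ and $Y$ be binary, and put $r=d$. In both cases, for all sufficiently small fixed $\delta$,*
$$R_{n,K}\asymp\min\Big\{1,\ \frac1{\sqrt n}+\sqrt{\frac{K^{r-1}}{n^r}}\Big\}.$$

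The proof is in Appendix S4. When all other variables are binary, the required sample size is of order $K^{2/3}$ for (2) and $K^{1/2}$ for (3).

## 5 Concluding Remarks

An identified effect that cannot be identified without $Z$ is either as hard to estimate as a back-door effect or polynomially easier. The second case occurs exactly when a Verma constraint makes every level of $Z$ identify the effect, given the marginal law of the other variables.

Two questions remain open. For a general Type II problem with $K\gg n$, the bounds of Theorem 2 need not match. Theorem 3 shows that the exact exponent there depends on the other state spaces as well as on the graph. We have also not treated several many-valued variables at different places in the graph.

# Supplementary Materials

## S1 Identification One Level at a Time

For $S\subseteq O$ put $\bar q_S=\sum_zq_{S\cup\{Z\}}$. These are the kernels obtained by treating $Z$ as latent. Hence $\bar q_O=\bar p$, and they satisfy (K1)–(K3) in $\bar{\mathcal G}$. If $S$ contains no child of $Z$, then $\bar q_S=q_S$. Since $Z\in Y^*$ exactly when $Y^*$ contains a child of $Z$,
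$$\psi=\sum_{x_{\bar Y\setminus Y}}\bar q_{\bar Y}=\sum_{x_{\bar Y\setminus Y}}\ \prod_{\text{blocks }D}\bar q_D. \tag{S1}$$

**Lemma S1** (Blocks). *Let $D$ be a block.*

*(a) If $D$ contains no child of $Z$, it is a district of $Y^*$ in $\mathcal G$.*

*(b) Otherwise $D\cup\{Z\}$ is a union of districts of $Y^*$, each containing $Z$ or a child of $Z$.*

*(c) If $D$ is unresolved, then $F=\langle D\rangle_{\bar{\mathcal G}}$ is connected in $\bar{\mathcal G}$, is not contained in $\bar Y$, and contains a child of $Z$.*

*Proof.* Every edge of $\bar{\mathcal G}$ that is not in $\mathcal G$ has a child of $Z$ as an endpoint.

(a) It follows that $D$ is connected in $\mathcal G$. It has no bidirected neighbor in $\bar Y\setminus D$. If $Z\in Y^*$ were such a neighbor, $D$ would be joined in $\bar{\mathcal G}$ to a child of $Z$ in $\bar Y$, and that child would belong to $D$.

(b) The children of $Z$ are pairwise joined in $\bar{\mathcal G}$, so (a) applies to all other blocks. Thus $D\cup\{Z\}$ is a union of districts of $Y^*$. A district containing neither $Z$ nor a child of $Z$ gains no bidirected edge in $\bar{\mathcal G}$, so it is one of the other blocks.

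(c) Every district of $F$ meets the connected set $D$, so $F$ is connected. As $F\supsetneq D$ and $D$ is a district of $\bar Y$, we get $F\not\subseteq\bar Y$. If $F$ had no child of $Z$, the two graphs would agree on $F$. By (a) and identification, this would give $F\subseteq\langle D\rangle_{\mathcal G}=D$. ∎

Call a function *subtraction-free* if it is built from its arguments and positive constants by addition, multiplication and division. The functions below do not depend on $K$, $z$ or the causal model.

**Lemma S2** (Formulas within levels). *Let $p>0$.*

*(a) For a resolved block $D$, the entries of $\bar q_D$ are subtraction-free functions of $\bar p$.*

*(b) For a detached block $D$, they are subtraction-free functions of $(\pi_z,\bar p)$, for each $z$.*

*(c) In all three types, $\psi$ is a subtraction-free function of finitely many averages $\theta_j=\sum_zp(z)f_j(\pi_z,\bar p)$, with each $f_j$ subtraction-free.*

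*Proof.* Part (a) follows from (K2) and (K3) along the closure iteration in $\bar{\mathcal G}$.

Let $V_0$ be the set of ancestors of $Z$ other than $Z$. Call $S$ *local* if the entries of $q_{S\cap V_0}$ are subtraction-free functions of $\bar p$, and
$$q_S(o,z)=p(z)^{\mathbb I(Z\in S)}f_o(\pi_z,\bar p)$$
with each $f_o$ subtraction-free. The set $V$ is local. Two operations preserve locality.

*Passing to a set $B$ that is ancestral in $S$, provided $Z\notin S\setminus B$.* Here (K2) involves no sum over $z$. Also $B\cap V_0$ is ancestral in $S\cap V_0$.

*Passing to a union $C$ of districts of $S$.* Order $S$ with $S\cap V_0$ first, followed by $Z$ if $Z\in S$. Each $S_i$ is either ancestral in $S\cap V_0$ or local by the first operation. In (K3), the factor $p(z)$ cancels from every ratio except the one with $v_i=Z$. Also $C\cap V_0$ is a union of districts of $S\cap V_0$, so (K3) gives its kernel.

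(b) The iteration for $\langle D\cup\{Z\}\rangle_{\mathcal G}$ never removes $Z$, so this closure is local. It is not connected and each of its districts meets $D\cup\{Z\}$. Hence the district containing $D$ omits $Z$, and that district is local. Starting from it, the iteration for $D$ ends at $D$ and preserves locality. Finally, $\bar q_D=q_D$.

(c) Suppose $D$ contains a child of $Z$, and let $C$ be a district of $D\cup\{Z\}$. By Lemma S1(b), no ancestor step in the iteration for $C$ removes $Z$, so $C$ is local. By (K1), each entry of $\bar q_D$ is then an average of the stated form.

Suppose $D$ contains no child of $Z$, and run the iteration for $D$ in $\mathcal G$. If no ancestor step removes $Z$, then each entry of $q_D$ equals $f(\pi_z,\bar p)$ for every $z$, and so equals its average. Otherwise, consider the ancestor step that removes $Z$. It produces a kernel whose entries are averages of the stated form, and the remaining steps are subtraction-free in those entries. Now apply (S1). ∎

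## S2 Constructions of Latent-Variable Models

An *edge model* is a causal model with one finite-valued latent variable for each bidirected edge. A function of $(x_v,x_{\mathrm{pa}(v)},u_v)$ is a *factor at $v$*. It is *centered* if it sums to zero over $x_v$.

**Lemma S3** (Perturbation). *Take an edge model of any ADMG. Let $F_1,\dots,F_k$ be connected sets with a common vertex, and suppose $p_v\ge b>0$ on their union. For $v\in F_i$, let $f_{iv}$ be a factor at $v$ with $|f_{iv}|\le1$, centered whenever $v$ is a sink of $F_i$. Choose $c_i\in F_i$. Then for $|\epsilon_i|\le\epsilon_0$ there is an edge model with kernels*
$$q_S+\sum_i\epsilon_i\,\mathbb I(F_i\subseteq S)\,\mathbb E_U\Big[\prod_{v\in F_i}f_{iv}\prod_{v\in S\setminus F_i}p_v\Big].$$
*Only the mechanisms in $\bigcup_iF_i$ change, and they remain at least $b/2$. The amplitude $\epsilon_i$ enters only the mechanism at $c_i$, and does so affinely. The number $\epsilon_0>0$ depends only on $b$, $k$, the graph and the state spaces in $\bigcup_iF_i$.*

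*Proof.* First suppose all factors are centered. For each $i$, choose a bidirected spanning tree of $F_i$ and add an independent uniform sign to the latent variable of each tree edge. Let $\sigma_{iv}$ be the product of the signs of tree $i$ at $v$. Use the mechanisms
$$p_v+\sum_{i:\,v\in F_i}\gamma_{iv}\sigma_{iv}f_{iv},$$
where $\gamma_{iv}=\gamma:=b/(2k)$ for $v\ne c_i$, and $\gamma_{ic_i}=\epsilon_i\gamma^{1-|F_i|}$. They sum to one, and they are at least $b/2$ when $|\epsilon_i|\le\gamma^{|F_i|}$.

Expand their product over $S$ and average over the signs. A term survives only if, for every $i$, no edge of tree $i$ leaves the set of vertices contributing their $i$th summand. That set is then empty or all of $F_i$. Since the $F_i$ share a vertex, it is nonempty for at most one $i$. This gives the stated kernels.

In general, let $v$ be a non-sink of $F_i$, and for each state $j$ of $v$ choose a state $j'\ne j$. Then
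$$f_{iv}(x_v,\cdot)=\sum_j f_{iv}(j,\cdot)\{\mathbb I(x_v=j)-\mathbb I(x_v=j')\}\times\mathbb I(x_v=j).$$
Move the last indicator into the factor at a child of $v$ in $F_i$, which does not affect centering there. Doing this for every non-sink writes $\prod_vf_{iv}$ as a finite sum of products of centered factors. Apply the first case, with one copy of $F_i$ for each product. ∎

**Lemma S4** (Lifting). *Consider edge models of $\bar{\mathcal G}$ with common latent laws and mechanisms at least $b>0$. Each has a lift to an edge model of $\mathcal G$ whose kernels $\bar q_S$ are the kernels of the given model. The lifts share a finite state space $\mathcal T$ for $Z$, the mechanism at $Z$, the latent laws, and a positive lower bound on all mechanisms. The lifted mechanism at $v\in O$ is a fixed linear function of the given mechanism at $v$.*

*Proof.* Let $e$ be a bidirected edge of $\bar{\mathcal G}$ that is not in $\mathcal G$. If both endpoints are children of $Z$, let the mechanism at $Z$ draw $U_e$ privately. Otherwise the endpoint $v$ that is not a child satisfies $v\leftrightarrow Z$, and we attach $U_e$ to that edge. The mechanism at $Z$ then has access to the vector $\xi$ consisting of $x_{\mathrm{pa}(Z)}$ and all these $U_e$.

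Let $Z=(\xi_c)$ contain one independent noisy copy of $\xi$ for each child $c$. The copy equals $\xi$ with probability $1-b/2$ and is drawn uniformly otherwise. Vertices that are not children of $Z$ keep their mechanisms.

For a child $c$, write its given mechanism as $p_c(\xi)$, suppressing the arguments available in $\mathcal G$. Let $p_c^{\rm av}$ be its uniform average over $\xi$. Use
$$\frac{p_c(\xi_c)-(b/2)\,p_c^{\rm av}}{1-b/2}.$$
This sums to one, is at least $b/2$, and has conditional mean $p_c(\xi)$ given $\xi$. The copies are conditionally independent, so summing over $z$ recovers every given kernel. ∎

**Lemma S5** (Two families of laws). *Let $D$ be an unresolved block. There is a finite set $\mathcal T$ with the following properties.*

*(a) For small $\epsilon$ there are positive laws $p_\epsilon(o,\tau)$ of causal models with $Z\in\mathcal T$. They are polynomial in $\epsilon$, have the same margin $\bar p$, and satisfy $\psi(p_\epsilon)=\psi_0+c\epsilon$ with $c\neq0$.*

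*(b) If $D$ is not detached, there are positive laws $p^0(o,\tau)$ and $p^1(o,\tau)$ with the same margin $\bar p$ such that, for every $t\in[1/4,3/4]$,*
$$p_{[t]}\big(o,(s,\tau)\big)=t_s\,p^s(o,\tau),\qquad t_1=t,\quad t_0=1-t,$$
*is the law of a causal model with $Z\in\{0,1\}\times\mathcal T$. Moreover $\psi(p_{[t]})=\psi_0+c't$ with $c'\ne0$.*

*Proof.* Label two states of each $v\in O$ as $0$ and $1$, in such a way that $y$ is the all-zero vector. Let $I_v$ indicate that all $\bar{\mathcal G}$-parents of $v$ in $\bar Y$ equal $0$. Put
$$f_v=\{\mathbb I(x_v=0)-\mathbb I(x_v=1)\}I_v,\qquad f_D=\prod_{v\in D}f_v.$$
Let $g_v$ be the mechanism that outputs $1-I_v$. Write $g_S=\prod_{v\in S}g_v$, and define
$$c=\sum_{x_{\bar Y\setminus Y}}f_D\,g_{\bar Y\setminus D}\Big|_{x_Y=y}.$$
In a nonzero term, $x_v=0$ forces $I_v=1$ for each $v\in\bar Y$. Every vertex of $\bar Y$ has a directed path to $Y$ within $\bar Y$, so only the all-zero configuration contributes, and $c=1$. Now mix each $g_v$ with the uniform distribution, slightly enough that $c$ stays nonzero.

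Let $F=\langle D\rangle_{\bar{\mathcal G}}$. Apply Lemma S3 in $\bar{\mathcal G}$ to the mechanisms $g_v$, with two sets. The first is $D$, with factors $f_v$ and amplitude $\alpha$. The second is $F$, with factors $f_v$ on $D$ and $g_v$ on $F\setminus D$, and amplitude $-\beta$. This is allowed because the sinks of $F$ lie in $D$.

By Lemma S1(c), we may let $\beta$ enter at a child of $Z$. We do the same for $\alpha$ if $D$ contains a child of $Z$. Lemma S4 then gives models $\mathcal M(\alpha,\beta)$ of $\mathcal G$ with
$$\bar q_S=g_S+\{\alpha\,\mathbb I(D\subseteq S)-\beta\,\mathbb I(F\subseteq S)\}f_D\,g_{S\setminus D}. \tag{S2}$$
Their margin is $\bar p=g_O+(\alpha-\beta)f_Dg_{O\setminus D}$. Since $F\not\subseteq\bar Y$, (S1) gives $\psi=\psi_0+c\alpha$ for a constant $\psi_0$. Taking $\alpha=\beta=\epsilon$ proves (a).

For (b), fix a small $\epsilon>0$. Add to $Z$ an independent Bernoulli$(t)$ flag $s$, which the children of $Z$ can read.

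*Case 1: $D$ contains a child of $Z$.* Run $\mathcal M(\epsilon s,\epsilon s)$. This is a causal model for $\mathcal G$, because only children of $Z$ use the flag. Its law has the required form, and $\psi=\psi_0+c\epsilon t$.

*Case 2: $D$ contains no child of $Z$.* Then $T=\langle D\cup\{Z\}\rangle_{\mathcal G}$ is connected. By Lemma S1(a), $D$ is a district of $Y^*$, so $T\not\subseteq Y^*$. The $f_v$, $v\in D$, are also factors in $\mathcal G$.

Start from the model $\mathcal M(0,\epsilon s)$, with mechanisms $p_v$ and kernels $q^0_S$. Its mechanisms are bounded below uniformly in $t\in[1/4,3/4]$ and small $\epsilon$. Apply Lemma S3 in $\mathcal G$ with two sets:

- $D$, with factors $f_v$ and amplitude $\epsilon t$;
- $T$, with factors $f_v$ on $D$, the centered factor $(s-t)p_Z$ at $Z$, and $p_v$ elsewhere, and with amplitude $\epsilon$.

The new observed law is
$$q^0_V+\epsilon t\,f_Dq^0_{V\setminus D}+\epsilon(s-t)f_Dq^0_{V\setminus D}=q^0_V+\epsilon s\,f_Dq^0_{V\setminus D}.$$
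Both terms on the right equal $t_s$ times a function free of $t$. So the law has the form $t_sp^s(o,\tau)$. By (S2),
$$\sum_\tau p^s(\cdot,\tau)=(g_O-\epsilon s f_Dg_{O\setminus D})+\epsilon sf_Dg_{O\setminus D}=g_O.$$
Since $T\not\subseteq Y^*$, the new kernel of $Y^*$ is $q^0_{Y^*}+\epsilon tf_Dq^0_{Y^*\setminus D}$. By (S2) again, $\psi=\psi_0+c\epsilon t$. ∎

## S3 Proofs for the Main Results

### S3.1 Proof of Theorem 1

Assume (a). By (S1) and Lemma S2(a, b), $\psi$ is a subtraction-free function of $(\pi_z,\bar p)$ for every $z$. Such a function is a ratio of nonzero polynomials with nonnegative coefficients. Multiplying monomials by powers of $\sum_o\pi(o)=1$ makes both polynomials homogeneous in $\pi$ of a common degree. This gives (b), which implies (c).

In Type III, the laws $p_{[t]}$ of Lemma S5(b) share $\bar p$ and every $\pi_z$ but have different values of $\psi$. So (c) fails. ∎

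### S3.2 Proof of Proposition 1

Let $D$ be an unresolved, detached block. Let $C$ be the district containing $D$ in the set of its ancestors in $\mathcal G$. By Lemma S1(c), there is a bidirected path in $\langle D\rangle_{\bar{\mathcal G}}$ from $D$ to a child $c$ of $Z$ that contains no other child of $Z$. Its vertices are ancestors of $D$, and hence so is $Z$. All its edges but the last are in $\mathcal G$. The last edge $v\leftrightarrow c$ is in $\mathcal G$ or arises from $v\leftrightarrow Z$. Hence $B:=D\cup\{Z\}\subseteq C\cup\mathrm{pa}(C)$.

Let $\chi=\prod_{v\in B}\phi_v(x_v)$, where each $\phi_v$ is nonzero and sums to zero. For small $\epsilon\neq0$ take $p\propto1+\epsilon\chi$.

By the local Markov property of Richardson (2003), all the ordinary independences follow from this condition: for every ancestral set $S$ and every sink $v$ of $S$, $p(x_v\mid x_{S\setminus\{v\}})$ depends only on the district of $v$ in $S$ and the parents of that district. Our conditional is uniform unless $v\in B\subseteq S$. In that case $v\in D$, because $Z$ is not a sink. The conditional then depends only on $B\subseteq C\cup\mathrm{pa}(C)$, as required.

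Now apply the operations (K2) and (K3) to $p$ along the sequence of sets in the proof of Lemma S2(b), using one topological ordering of $\mathcal G$. At each stage the kernel is a constant multiple of $1+\epsilon\chi+O(\epsilon^2)$. Indeed, no ancestor step sums over a variable of $B$. In a district step, the term $\epsilon\chi$ goes to the ratio for the last remaining vertex of $B$, which lies in $D$.

The final kernel for $D$ therefore depends on $z$. In the nested Markov model it could depend only on $D\cup\mathrm{pa}(D)$, by recursive factorization (Evans and Richardson, 2019, Section 3). Since $Z\notin D\cup\mathrm{pa}(D)$, the law $p$ is outside that model. ∎

### S3.3 Proof of Proposition 2

Let $J$ be the number of tuples, and condition on the observed values of $Z$. The tuples are then independent, and a tuple from level $z$ has law $\pi_z^{\otimes r}$.

For $J\ge1$, let $\tilde h_j$ be the average of $h_j(\cdot\,;\bar p)$ over the tuples, and let $m_j$ be its conditional mean. Then $m_0\ge c_0$, and (1) gives $m_1=\psi m_0$. The conditional variance of $\tilde h_j$ is $O(1/J)$. Each $h_j$ is Lipschitz in $\bar p$, and $\hat\psi$ is Lipschitz in $(\hat h_1,\hat h_0)$. Therefore
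$$\mathbb E(\hat\psi-\psi)^2\lesssim n^{-1}+\mathbb E\{1/\max(J,1)\}.$$

The count $J$ increases with the sample. So, up to an additive $e^{-cn}$, we may bound the last term under a Poisson$(n/2)$ sample size. Then $J=\sum_zJ_z$, where $J_z=\lfloor N_z/r\rfloor$ and the $N_z$ are independent Poisson variables with means $\lambda_z=np(z)/2$.

For $\lambda_z\le1$, both $\mathbb EJ_z$ and $\mathbb EJ_z^2$ are of order $\lambda_z^r$. For $\lambda_z>1$, we have $\mathbb EJ_z\asymp\lambda_z$ and $\mathrm{Var}\,J_z\lesssim\lambda_z$. Thus $\mathrm{Var}\,J\lesssim\mathbb EJ$, and Chebyshev's inequality gives $\mathbb E\{1/\max(J,1)\}\lesssim1/\mathbb EJ$.

One of these two classes of levels carries at least half the probability. Using Jensen's inequality for the first class, we get $\mathbb EJ\gtrsim\min(n^r/K^{r-1},n)$. ∎

### S3.4 Proof of Proposition 3

We may work with a Poisson$(n)$ sample, since $2n$ observations contain one except with probability $e^{-cn}$. The levels are then independent.

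*Step 1: bias reduction within a level.* Let $\hat\pi_l$ be the empirical law of the first $l$ draws from $\pi$. Its central moments of positive order are polynomials in $1/l$ without constant term, and $\mathbb E|\hat\pi_l-\pi|^{10}=O(l^{-5})$. Taylor's theorem gives, uniformly in $\pi$,
$$\mathbb Ef(\hat\pi_l)=f(\pi)+\sum_{j=1}^4a_j(\pi)l^{-j}+O(l^{-5}).$$
Choose $c_1,\dots,c_5$ with $\sum_ic_i=1$ and $\sum_ic_ii^{-j}=0$ for $1\le j\le4$. Put $\hat f_k=\sum_ic_if(\hat\pi_{i\lfloor k/5\rfloor})$ for $k\ge5$, and $\hat f_k=0$ for $k<5$. These statistics are uniformly bounded. With $b_k=\mathbb E\hat f_k$,
$$|b_k-f(\pi)|\lesssim(k+1)^{-5},\qquad\mathbb E\{\hat f_k-f(\pi)\}^2\lesssim(k+1)^{-1}. \tag{S3}$$

*Step 2: correction weights.* Fix an integer $L\ge1$. For every $k\ge1$ we construct a function $u_k$ such that
$$u_k(j)=j\ \text{ for }j<k,\qquad|\mathbb Eu_k(N)|\lesssim k^3/L\ \text{ for }N\sim\mathrm{Poisson}(\lambda)\text{ and all }\lambda\ge0. \tag{S4}$$
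For $k>L$ take $u_k(j)=j\,\mathbb I(j<k)$, whose mean is at most $k$.

For $k\le L$, let $l=\lceil L/k\rceil$, let $T_l$ be the Chebyshev polynomial, and set
$$\rho(x)=\frac{1-T_l(1-2x)}{2l^2x},\qquad Q(x)=1-\{1-\rho(x)\}^k.$$
At $x=\sin^2\vartheta$ we have $\rho=\sin^2(l\vartheta)/(l\sin\vartheta)^2$. So $\rho(0)=1$, and on $[0,1]$ we have $0\le\rho\le1$ and $x\rho\le l^{-2}$. Consequently $\deg Q<L$ and $Q=1+O(x^k)$ at zero. On $[0,1]$ we have $0\le Q\le1$ and $xQ\le k^3/L^2$.

The coefficients of $Q$ in the basis $T_j(2x-1)$ are at most $2$ in absolute value. The absolute monomial coefficients of $T_j(2x-1)$ sum to at most $6^j$. Hence those of $Q$ sum to at most $24^L$.

With $E_k(\lambda)=\sum_{i<k}\lambda^i/i!$, define $u_k$ by
$$\sum_ju_k(j)\frac{\lambda^j}{j!}=\lambda\,E_k(\lambda)\,Q\Big(\frac{\lambda}{12L}\Big).$$
The right side agrees with $\lambda e^\lambda$ through order $k$, which gives the first part of (S4).

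For the second part, write $\lambda=12Lx$, so that $\mathbb Eu_k(N)=12Lx\,e^{-\lambda}E_k(\lambda)Q(x)$. For $x\le1$ this lies in $[0,12k^3/L]$. For $x>1$, the bounds $E_k(\lambda)\le2^Le^{\lambda/2}$ and $48x\le e^{4x}$ give
$$|\mathbb Eu_k(N)|\le12Lx\,e^{-6Lx}(48x)^L\le12Lx\,e^{-2Lx}\lesssim1/L.$$

Finally, for $k\le L$ the function $u_k$ vanishes beyond $2L$. Since $j!/i!\le(2L)^{j-i}$ for $i\le j\le2L$, we obtain $|u_k|\le2L\,24^L$.

*Step 3: the estimator.* For a level with $N$ observations, let
$$\Gamma=\sum_{k=1}^N\{N-u_k(N)\}(\hat f_k-\hat f_{k-1})=N\hat f_N-\sum_{k\le\min(N,L)}u_k(N)(\hat f_k-\hat f_{k-1}).$$
Since $N-u_k(N)=0$ for $k>N$, (S3) and (S4) give
$$\mathbb E\Gamma=\sum_{k\ge1}\{\lambda-\mathbb Eu_k(N)\}(b_k-b_{k-1})=\lambda f(\pi)+O(1/L).$$
By (S3), $\mathrm{Var}(N\hat f_N)\lesssim\lambda$. Hence $\mathrm{Var}\,\Gamma\lesssim\lambda+C_1^L$ for an absolute constant $C_1>1$.

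The estimator $n^{-1}\sum_z\Gamma_z$ therefore has mean squared error of order at most
$$\frac{K^2}{n^2L^2}+\frac1n+\frac{KC_1^L}{n^2}.$$
Take $L=\max\{1,\lfloor\log K/(2\log C_1)\rfloor\}$, so that $KC_1^L\lesssim K^{3/2}\lesssim K^2/\log^2K$. ∎

### S3.5 Proof of Theorem 2

**Upper bounds.** Let $\Delta_\delta$ be the set of probability vectors with entries at least $\delta$. Let $\hat p$ be the empirical law of $O$ in the first half of the sample, projected onto $\Delta_\delta$. Subtraction-free functions are smooth on compact sets of positive arguments.

In Type I, substitute $\hat p$ into (S1), using Lemma S2(a). In Type II, use Proposition 2.

In Type III, use Lemma S2(c). Multiply $f_j(\cdot,\hat p)$ by a fixed smooth cutoff that equals one on $\Delta_\delta$ and vanishes near the boundary of the simplex. Apply Proposition 3 to this function on the second half of the sample. Replacing $\bar p$ by $\hat p$ adds $O(1/n)$ to the mean squared error. Clip each estimate to the range of $f_j$ on $\Delta_\delta\times\Delta_\delta$, and substitute into the formula for $\psi$.

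**Preliminaries for the lower bounds.** Make all variables independent and uniform, and tilt the law of one outcome by an amount of order $n^{-1/2}$. The two-point method then gives $R_{n,K}\gtrsim n^{-1/2}$ in every type.

For the other terms we use two priors on $\mathcal P_K$, with $\psi$ constant under each, and a Poisson$(2n)$ sample. This sample contains $n$ observations with probability at least $1/2$. So if the two mixture laws are within $1/4$ in total variation, those of $n$ observations are within $1/2$. Le Cam's method then bounds $R_{n,K}$ below by a constant times the difference in $\psi$.

We use two further facts. First, a level of $Z$ can be *split* at random into sublevels that its children do not distinguish. This gives a causal model with the same $\psi$ and the same conditional laws $\pi_z$. Sublevels of probability zero are deleted. Second, by the Hellinger bound, two vectors of independent Poisson counts with means $(a_i)$ and $(b_i)$ satisfy
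$$\mathrm{TV}^2\le\sum_i(\sqrt{a_i}-\sqrt{b_i})^2. \tag{S5}$$
All laws below are splittings of laws in fixed compact families of positive laws. This determines $\delta_0$. For a nonnegative vector, $|\cdot|$ denotes the sum of its entries.

**Lemma S6** (Matching finitely many moments). *Let $r\ge2$ and let $\mathcal T$ be finite. For $0\le\epsilon\le\epsilon_0$, let $\kappa_\epsilon$ be a probability vector on $\mathcal T$, and let $\mu_\epsilon(\tau)$ be vectors indexed by $o$. Suppose all entries are positive and smooth in $\epsilon$, and that:*

*(i) $\kappa_\epsilon(\tau)\mu_\epsilon(\tau)(o)$ is the law of a causal model with $\psi=\psi_0+c\epsilon$, where $c\ne0$;*

*(ii) $\sum_\tau\kappa_\epsilon(\tau)\mu_\epsilon(\tau)^{\mathbf k}$ is free of $\epsilon$ for every multi-index with $|\mathbf k|<r$.*

*Then $R_{n,K}\gtrsim\min\{1,(K^{r-1}/n^r)^{1/2}\}$ for small $\delta$.*

*Proof.* For any constant $C_0$, the case $K\le C_0n$ follows from the bound $n^{-1/2}$. So assume $K>C_0n$ with $C_0$ large, and put $\lambda=2n/K\le1$.

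Give each of the $K$ levels an independent label $\tau\sim\kappa_\epsilon$. Split level $\tau$ of the law in (i) equally among the $K_\tau$ levels with that label. If some label is missing, which has probability $O(1/K)$, use the unsplit law.

A level with label $\tau$ has Poisson counts with mean vector $\{K\kappa_\epsilon(\tau)/K_\tau\}\lambda\mu_\epsilon(\tau)$. By (S5), replacing the factor in braces by one changes the mixture law by $O(\sqrt\lambda)$ in total variation, because
$$\mathbb E\sum_\tau\lambda|\mu_\epsilon(\tau)|\Big(\sqrt{K\kappa_\epsilon(\tau)}-\sqrt{K_\tau}\Big)^2\lesssim\lambda.$$
This change is small when $C_0$ is large.

After the replacement the levels are i.i.d., with count distribution
$$G_\epsilon(\mathbf k)=\sum_{j\ge0}\frac{(-1)^j\lambda^{j+|\mathbf k|}}{j!\,\mathbf k!}\sum_\tau\kappa_\epsilon(\tau)|\mu_\epsilon(\tau)|^j\mu_\epsilon(\tau)^{\mathbf k}.$$
The inner sum is free of $\epsilon$ when $j+|\mathbf k|<r$. Otherwise its derivative in $\epsilon$ is bounded by $B^{j+|\mathbf k|}$ for a constant $B$. Hence, for a constant $b>0$,
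$$|G_\epsilon(\mathbf k)-G_0(\mathbf k)|\lesssim\epsilon\,\frac{B^{|\mathbf k|}\lambda^{\max(r,|\mathbf k|)}}{\mathbf k!},\qquad G_0(\mathbf k)\gtrsim\frac{(b\lambda)^{|\mathbf k|}}{\mathbf k!}.$$
Since $2\max(r,|\mathbf k|)-|\mathbf k|\ge r$, it follows that $\chi^2(G_\epsilon\,\|\,G_0)\lesssim\epsilon^2\lambda^r$. The $K$-fold products are therefore close when $\epsilon$ is a small multiple of $\min\{1,(K\lambda^r)^{-1/2}\}$. ∎

**Type II lower bound.** Apply Lemma S6 with $r=2$ to the family of Lemma S5(a). Take $\kappa_\epsilon$ uniform and $\mu_\epsilon(\tau)=|\mathcal T|\,p_\epsilon(\cdot,\tau)$. Condition (ii) holds because $\bar p$ is constant.

**Type III lower bound.** Take $p^0,p^1$ from Lemma S5(b) and put $\ell=|\mathcal T|$. For bounded $K$ the bound $n^{-1/2}$ suffices, so assume $K\ge4\ell$. For a large constant $L_0$, set
$$L=\lceil L_0\log K\rceil,\qquad\eta=1/(20L^2),\qquad\Lambda=L/12.$$

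*Step 1: two measures.* No polynomial of degree at most $L$ is within $1/8$ of $\eta/x$ on $[\eta,1]$. Such a polynomial would fall by at least $1/4$ between $\eta$ and $2\eta$, so its derivative would reach $5L^2$ in absolute value. But Markov's inequality for polynomials bounds the derivative by $(9/8)\,2L^2/(1-\eta)<3L^2$.

By duality, there are probability measures $\nu_0,\nu_1$ on $[\eta,1]$ with equal moments up to order $L$ and $\int(\eta/x)\,d(\nu_1-\nu_0)\ge1/4$. Let $\alpha_i$ be the measure $(\eta/x)^2\nu_i(dx)$, completed to a probability measure by an atom at zero. Then $\alpha_0$ and $\alpha_1$ have equal moments of orders $2,\dots,L$, and second moment $\eta^2$. Their means satisfy $m_i\le\eta$ and $m_1-m_0\ge\eta/4$.

*Step 2: two priors.* Use $k=\min(K-2\ell,nL)$ *light* levels, and one *heavy* level for each label $(s,\tau)$. A level with label $(s,\tau)$ and weight $\omega$ has cell probabilities $\omega\,p^s(\cdot,\tau)$.

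Under hypothesis $h\in\{0,1\}$, each light level independently receives a uniform label $(s,\tau)$ and the weight $\Lambda\xi/(2n)$, where $\xi\sim\alpha_{|s-h|}$. Let $\Omega_{s\tau}$ be the total light weight with label $(s,\tau)$. Then
$$\mathbb E\Omega_{s\tau}=e_{|s-h|},\qquad e_i:=\frac{k\Lambda m_i}{4\ell n}\le\frac1{960},\qquad\mathrm{Var}\,\Omega_{s\tau}\le\frac1{nL}.$$
Put $b=(1-e_0-e_1)/2$, and give the heavy level $(s,\tau)$ the weight $b+e_{|s-h|}-\Omega_{s\tau}$.

The weights with label $(s,\tau)$ now sum to $b+e_{|s-h|}$ exactly. The law is therefore a splitting of $p_{[t]}$ with $t=b+e_{1-h}\in[1/4,3/4]$. If a heavy weight is negative, which has probability $O(1/L)$, use $p_{[t]}$ itself. So $\psi$ is constant under each prior, and its two values differ by
$$|c'|(e_1-e_0)\gtrsim\frac k{nL}\gtrsim\min\Big\{1,\frac K{n\log K}\Big\}.$$

*Step 3: the mixtures are close.* By (S5) and the variance bound, replacing every heavy weight by $b$ changes each mixture by $O(L^{-1/2})$ in total variation. The heavy counts then have the same law under both hypotheses and are independent of the light counts.

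The light levels are i.i.d. mixtures of Poisson vectors with mean $\boldsymbol\lambda=\Lambda\xi\,p^s(\cdot,\tau)$. The moments of $\boldsymbol\lambda$ of orders $2,\dots,L$ agree under the two hypotheses by Step 1. The first moments also agree, since both equal $\Lambda(m_0+m_1)\bar p/(2\ell)$.

Expand the Poisson probabilities in powers of $\boldsymbol\lambda$, as in Lemma S6, and use $|\boldsymbol\lambda|\le\Lambda$. The total variation distance for one light level is at most
$$\sum_{i>L}\frac{(2\Lambda)^i}{i!}\le\sum_{i>L}\Big(\frac{e}{6}\Big)^i\le2^{-L}.$$
The distance between the two mixtures is thus at most $K2^{-L}+O(L^{-1/2})$. This is below $1/4$ when $L_0$ is large. ∎

## S4 Proofs for the Illustrative Examples

We prove Theorem 3. Clearing denominators in (2) and (3) gives (1) with $r=d+1$ and $r=d$, respectively. Proposition 2 gives the upper bounds.

For the lower bounds we verify the conditions of Lemma S6. Code binary variables as $\pm1$, and let the target treatment and outcome values be $1$. Let $\gamma>0$ be small.

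*Extended front-door model.* A label is $\tau=(t,x,\beta)\in(3,4)^d\times(1,2)^d\times(-\gamma,\gamma)^d$ with $\sum_at_a\beta_a=0$. For a positive probability vector $\kappa$ on finitely many labels, define
$$\mu_\epsilon(\tau)(a,1,y)=\tfrac12\rho\,x_a\{1+y(\epsilon+\beta_a)\},\qquad\mu_\epsilon(\tau)(a,-1,y)=\tfrac12\rho\,(t_a-x_a),$$
where $\rho^{-1}=\sum_\tau\kappa(\tau)|t|$.

To realize the law $\kappa\mu_\epsilon$, start from the mechanisms
$$p(\tau)=\rho\kappa(\tau)|t|,\quad p(a\mid\tau)=\frac{t_a}{|t|},\quad p(M=1\mid a,\tau)=\frac{x_a}{t_a},\quad p(y\mid m)=\frac{1+\epsilon y\,\mathbb I(m=1)}2.$$
Apply Lemma S3 to $\{A,Y\}$, with amplitude $\gamma/2$ and the centered factors $t_a\beta_a/(\gamma|t|)$ at $A$ and $y\,\mathbb I(m=1)$ at $Y$. The resulting law is $\kappa\mu_\epsilon$. The kernel of $\{Y\}$ is unchanged, so $\psi=(1+\epsilon)/2$.

*Napkin graph.* A label is $\tau=(x,\beta)\in(1,2)^d\times(-\gamma,\gamma)^d$ with $\sum_w\beta_w=0$. Define
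$$\mu_\epsilon(\tau)(w,a,y)=\tfrac14\rho_wx_w\{1+y(\epsilon+\beta_w)\,\mathbb I(a=1)\},\qquad\rho_w^{-1}=d\sum_\tau\kappa(\tau)x_w.$$

Start with $W$ and $A$ uniform, $p(\tau\mid w)=d\,\kappa(\tau)\rho_wx_w$, and $p(y\mid a)=\{1+\epsilon y\,\mathbb I(a=1)\}/2$. Apply Lemma S3 to $d$ copies of $\{W,A,Y\}$, whose sinks are $W$ and $Y$. Copy $i$ has amplitude $\gamma/(4d)$ and the factors
$$\mathbb I(w=i)-1/d\ \text{ at }W,\qquad(\beta_i/\gamma)\,\mathbb I(a=1)\ \text{ at }A,\qquad y\ \text{ at }Y.$$
Since $\sum_i\{\mathbb I(w=i)-1/d\}\beta_i=\beta_w$, the resulting law is $\kappa\mu_\epsilon$. Again $\psi=(1+\epsilon)/2$.

In both models the admissible size of $\gamma$ does not depend on $\kappa$ or on the set of labels. This proves condition (i) for any choice of $\kappa$.

*Matching moments.* Put $x_i'=x_i(\epsilon+\beta_i)$. Given the normalizing constants, $\mu_\epsilon(\tau)$ is a linear function of the point $\zeta_\epsilon(\tau)$, defined as $(t,x,x')$ in the first model and $(x,x')$ in the second. The points $\zeta_0(\tau)$ are zeros of
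$$P_*=\sum_{i=1}^dt_i\,x_i'\prod_{j\ne i}x_j,$$
where $t_i\equiv1$ for the Napkin graph. This polynomial has degree $r$. It is irreducible, because it is a linear form in $x'$ whose coefficients have no common factor.

On the set of points $\zeta_0(\tau)$, the coordinate $x_d'$ is a rational function of the others, and these range over an open set. A polynomial vanishing on this set therefore vanishes at all complex zeros of $P_*$ at which the $t_i$ and $x_i$ are nonzero. By the Nullstellensatz it is divisible by $P_*$. Hence no nonzero polynomial of degree less than $r$ vanishes at all the points $\zeta_0(\tau)$.

We can thus choose a finite set $\mathcal T$ of labels for which the matrix $(\zeta_0(\tau)^{\mathbf k})_{|\mathbf k|<r,\ \tau\in\mathcal T}$ is square and invertible. Let $\kappa_0$ be uniform on $\mathcal T$. For small $\epsilon$, the linear system
$$\sum_\tau\kappa_\epsilon(\tau)\zeta_\epsilon(\tau)^{\mathbf k}=\sum_\tau\kappa_0(\tau)\zeta_0(\tau)^{\mathbf k},\qquad|\mathbf k|<r,$$
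has a unique solution $\kappa_\epsilon$, which is positive and smooth in $\epsilon$.

The equation of order zero shows that $\kappa_\epsilon$ is a probability vector. Those of order one show that $\rho$ and the $\rho_w$ are free of $\epsilon$. The full system then gives condition (ii). Lemma S6 and the bound $R_{n,K}\gtrsim n^{-1/2}$ complete the proof. ∎
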